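\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Reg}{{\bf Reg}}
\newcommand{\E}{\mathbb{E}}

\title{Online Learning with Unknown Time Horizon via Random Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Luo and Schapire that averaging the fixed horizon
minimax strategies over a pretend prior on the horizon gives regret of optimal
order at all times. Our proof views their algorithm as the mean of a doubling
trick whose epochs are ended by independent coin flips. Their regret bound is
then the expected total cost of the epochs. We obtain the same leading constant
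for the same algorithm, with a bounded remainder and without their assumption
that the game favors the adversary. A different choice of epochs lowers the
constant from about $3$ to $4/\ln 5<2.49$.
\end{abstract}

\section{Introduction}

We consider online convex optimization when the learner is not told the number
of rounds. A minimax strategy needs this number as an input. The classical
remedy is the doubling trick \citep{CFHHSW97}, which cuts time into epochs and
plays a separate game in each. Its analysis is immediate: add up the values of
these games.

\citet{LS14} proposed an algorithm with no epochs. It pretends that the horizon
is random and plays the conditional mean of the fixed horizon minimax moves.
Their main result (Theorems 4 and 5 of that paper) bounds its worst-case regret
for an arbitrary prior, and shows that a power-law prior turns a fixed horizon
guarantee $c_N\sqrt T$ into about $3c_N\sqrt n$ at every time $n$. Their proof
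averages the value function over the prior to form a potential, and bounds the
error that arises when the conditioning changes from one round to the next.

We show that adding up over epochs is enough for this algorithm too. After each
round, end the current epoch with probability equal to the hazard rate of the
prior. The end of the current epoch then has exactly the conditional law of the
pretend horizon. So the algorithm is the mean of a learner who always plays
optimally for the end of the current epoch, and by convexity it does at least
as well. The averaged potential and its error terms are not needed, and each
term of the bound acquires a meaning: it is the expected cost of an epoch
starting at a given time.

Section~\ref{sec:def} sets up the game, and Section~\ref{sec:alg} contains the
whole proof. Section~\ref{sec:app} is a by-product, in which other epochs give
a better constant.

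\paragraph{Related work}
The original proof is the only one we know of, and ours shares two ingredients
with it. The restart inequality in our Lemma~\ref{lem:epoch} is Lemma 1 of
\citet{LS14}, which we prove by exhibiting a strategy where they use induction.
The constant also comes from the same beta integral. Related uses of randomness
occur elsewhere in their paper: they sample a horizon on each round to
implement the algorithm, and they couple the perturbations of successive rounds
to analyze follow the perturbed leader.

Reasoning with the value of a partly played game is standard; see, for example,
\citet{MA13}. Independent coins with the hazard rates as biases are familiar
from the theory of record values \citep{Shorrock72}. The randomly shifted grid
of Section~\ref{sec:app} is borrowed from competitive analysis
\citep{KRT96,CK06}. \citet{BK18} study deterministic epoch schedules. For two
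experts, \citet{HLPR20} find the exactly optimal anytime regret, with an
algorithm specific to that game.

\section{Repeated Games and Their Values}\label{sec:def}

We use the setting of \citet{LS14}. Let $\F$ be a set of convex functions on a
compact convex set $S$. On round $t$ the learner picks $\x_t\in S$, the
adversary answers with $f_t\in\F$, and the learner pays $f_t(\x_t)$. After $n$
rounds the regret is
\[
\Reg(\x_{1:n},f_{1:n})=\sum_{t=1}^n f_t(\x_t)-\min_{\x\in S}\sum_{t=1}^n f_t(\x).
\]
For a multiset $\MM$ of past loss functions and $r$ remaining rounds, put
\[
V(\MM,0)=-\min_{\x\in S}\sum_{f\in\MM}f(\x),\qquad
V(\MM,r)=\min_{\x\in S}\max_{f\in\F}\bigl(f(\x)+V(\MM\uplus\{f\},r-1)\bigr).
\]
As in their paper, these extrema are taken to exist. The recursion is backward
induction, so the learner's past loss plus $V(\MM,r)$ is the final regret under
optimal play by both sides. We write $v(r)=V(\emptyset,r)$ for the value of a
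fresh game of $r$ rounds.

The minimax move $\x_t^T$ for horizon $T\ge t$ is a point attaining the minimum
in $V(f_{1:t-1},T-t+1)$. It depends on $T$ and $f_{1:t-1}$, but not on the
learner's earlier moves.

\section{A Short Analysis of the Adaptive Algorithm}\label{sec:alg}

Let $T$ have any distribution on the positive integers, and let
$q_t=\Pr[T=t\mid T\ge t]$ for $t\ge1$. Set $q_0=1$, and also $q_t=1$ if
$\Pr[T\ge t]=0$. The algorithm of Luo and Schapire plays
\begin{equation}\label{equ:alg}
\x_t=\E[\x_t^T\mid T\ge t].
\end{equation}

\begin{theorem}\label{thm:general}
For every $n\ge1$ with $\Pr[T\ge n]>0$ and every adversary,
algorithm~\eqref{equ:alg} satisfies
\begin{equation}\label{equ:general}
\Reg(\x_{1:n},f_{1:n})\le\sum_{s=0}^{n-1}q_s\,\E[v(T-s)\mid T>s].
\end{equation}
\end{theorem}

Theorem 4 of \citet{LS14} is this bound with one more nonnegative term, $s=n$,
and with the hypothesis $V(\MM,r)\ge V(\MM,0)$, which we do not need. We begin
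with the cost of a single epoch, finished or not.

\begin{lemma}\label{lem:epoch}
Let $0\le s<t\le u$. Suppose a learner plays arbitrarily up to round $s$ and
plays $\x_j^u$ on rounds $j=s+1,\dots,t$. If $R_j$ denotes its regret after $j$
rounds, then $R_t\le R_s+v(u-s)$.
\end{lemma}

\begin{proof}
Let $W_j$ be the learner's loss in the first $j$ rounds plus $V(f_{1:j},u-j)$.
This is the regret at time $u$ if both sides play optimally after round $j$.
We claim that
\[
R_t\;\le\;W_t\;\le\;W_s\;\le\;R_s+v(u-s).
\]
The middle inequality holds because the learner does play optimally on rounds
$s+1,\dots,t$.

The last holds because the learner could instead have started a fresh game
after round $s$. Regret over two consecutive intervals is at most the sum of
the two regrets, since $\min(F+G)\ge\min F+\min G$.

The first holds because the adversary can keep the regret from falling. Let
$\x^*$ minimize $f_1+\dots+f_t$. For each later move $\y$, some $i\le t$ has
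$f_i(\y)\ge f_i(\x^*)$, and the adversary can answer with this $f_i$. The
regret against $\x^*$ then stays at least $R_t$.
\end{proof}

Taking $s=0$ and $t=1$ shows that $v(u)\ge R_1\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The algorithm is deterministic, so we may fix the sequence $f_{1:n}$. Declare
each integer $s\ge0$ a \emph{deadline} independently with probability $q_s$,
and let $\tau_t$ be the first deadline at or after $t$. For $1\le t\le n$ and
$k\ge t$,
\[
\Pr[\tau_t>k]=\prod_{j=t}^k(1-q_j)=\Pr[T>k\mid T\ge t],
\]
so $\tau_t$ is distributed as $T$ given $T\ge t$. Hence $\x_t=\E[\y_t]$, where
$\y_t=\x_t^{\tau_t}$.

Between consecutive deadlines $s<u$, the moves $\y_t$ are minimax for horizon
$u$. By Lemma~\ref{lem:epoch} this epoch adds at most $v(u-s)$ to their regret,
even if it is cut short at time $n$. Since $0$ is a deadline, the epochs cover
all rounds. Jensen's inequality and a sum over the epochs give
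\begin{equation}\label{equ:epochs}
\Reg(\x_{1:n},f_{1:n})\le\E[\Reg(\y_{1:n},f_{1:n})]
\le\E\Bigl[\,\sum_{\text{deadlines }s<n}v(\tau_{s+1}-s)\Bigr].
\end{equation}
The coin at $s$ is independent of $\tau_{s+1}$, so the right side
of~\eqref{equ:epochs} equals that of~\eqref{equ:general}.
\end{proof}

It remains to evaluate the bound for a power-law prior, under the same growth
condition as in \citet{LS14}.

\begin{assumption}\label{assu:sqrt}
There is a constant $c_N$ such that $v(r)\le c_N\sqrt r$ for all $r\ge1$.
\end{assumption}

\begin{theorem}\label{thm:power}
Let $\Pr[T=t]\propto t^{-d}$ with $d>3/2$. Under Assumption~\ref{assu:sqrt},
the regret of algorithm~\eqref{equ:alg} after any number $n$ of rounds is at
most
\[
\frac{\Gamma(d-\frac32)}{\Gamma(d)}(d-1)^2c_N\sqrt{\pi n}+O(c_N),
\]
where the implied constant depends only on $d$.
\end{theorem}

\begin{proof}
Put $Z_s=\sum_{k\ge s}k^{-d}\ge\int_s^\infty z^{-d}\,dz=s^{1-d}/(d-1)$. The
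terms $s=0,1$ of~\eqref{equ:general} are $O(c_N)$, because
$\E[\sqrt T]<\infty$. For $s\ge2$, comparing the $j$th summand below with the
integral over $[j,j+1]$ gives
\[
\sum_{j\ge1}\frac{\sqrt j}{(s+j)^d}
\le\int_0^\infty\frac{\sqrt z\,dz}{(s-1+z)^d}
=B\,(s-1)^{3/2-d},
\qquad B=\frac{\Gamma(\frac32)\Gamma(d-\frac32)}{\Gamma(d)},
\]
by Euler's beta integral. Term $s$ of~\eqref{equ:general} is therefore at most
\[
\frac{s^{-d}}{Z_s}\cdot\frac{c_NB\,(s-1)^{3/2-d}}{Z_{s+1}}
\le(d-1)^2c_NB\,\bigl(s^{-1/2}+O(s^{-3/2})\bigr).
\]
Now sum over $s$, using $\sum_{s=1}^n s^{-1/2}\le2\sqrt n$ and
$2\Gamma(\frac32)=\sqrt\pi$.
\end{proof}

This is Theorem 5 of \citet{LS14}, with a constant in place of their remainder
$o(\sqrt n)$. At their choice $d=2.35$, the main term is about
$2.99\,c_N\sqrt n$.

\section{Application: A Better Constant}\label{sec:app}

The proof of~\eqref{equ:epochs} applies to any random unbounded set of
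deadlines containing $0$, provided the learner plays
$\x_t=\E[\x_t^{\tau_t}]$. We are thus free to space the deadlines more evenly
than independent coins do.

\begin{theorem}\label{thm:grid}
Under Assumption~\ref{assu:sqrt}, the learner who plays
\[
\x_t=\sum_{T=t}^{5t-1}\log_5\Bigl(1+\frac1T\Bigr)\,\x_t^T
\]
has regret at most $\frac{4}{\ln5}\,c_N\sqrt n$ after any number $n$ of rounds.
\end{theorem}

\begin{proof}
Draw $\theta$ uniformly from $[0,1)$, let $G=\{5^{j+\theta}:j\in\mathbb Z\}$,
and take as deadlines the integers $\lfloor z\rfloor$ with $z\in G$. The first
point of $G$ at or after $t$ is distributed as $t\,5^\theta$. Thus
$\Pr[\tau_t=T]=\log_5(1+1/T)$ for $t\le T<5t$, and $\x_t=\E[\x_t^{\tau_t}]$.

Each epoch in~\eqref{equ:epochs} runs from $\lfloor z\rfloor$ to
$\lfloor5z\rfloor$ for its own point $z\in G\cap[1/5,n)$. Its length is at most
$4z+1$, and $\sqrt{4z+1}\le2\sqrt z+1/(4\sqrt z)$. Averaging over $\theta$ with
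the substitution $z=5^{j+\theta}$ bounds the regret by
\[
\frac{c_N}{\ln5}\int_{1/5}^n\Bigl(2\sqrt z+\frac1{4\sqrt z}\Bigr)\frac{dz}z
\le\frac{c_N}{\ln5}\Bigl(4\sqrt n-\frac4{\sqrt5}+\frac{\sqrt5}2\Bigr)
\le\frac{4}{\ln5}\,c_N\sqrt n.\qedhere
\]
\end{proof}

This algorithm is deterministic and averages finitely many moves, and its bound
has no lower order term. Its constant is below $2.49$, compared with $2.99$
above and $3.33$ for the best ratio in the usual analysis of geometric restarts
\citep{BK18}. We do not claim that it is optimal.

\end{document}
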